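# Trustworthy Distributed Average Consensus with Trust Assessments That Never Become Correct

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers the computation of the exact average of the initial values of the non-malicious nodes in a synchronous network of $N$ nodes, any number of which may be malicious. Existing trust-based algorithms require every non-malicious node to eventually classify all of its neighbors correctly. We allow wrong assessments to persist and to move forever. We measure them by the *cut error*, the largest fraction of wrong assessments across a cut. We assume that $N$ is known, that nodes have authenticated identifiers $1,\dots,N$, and that the non-malicious nodes induce a strongly connected graph. We first show that, on any fixed directed topology, the exact average is reached in finite time if the cut error is eventually below $1/2$. The constant $1/2$ is optimal, but the algorithm uses exponentially long messages. We then give a deterministic iteration with polynomial running time and message length for bidirectional, possibly time-varying, topologies. It succeeds if the cut error is eventually at most $1/(100(1+\ln N))$. On suitable expanders, the two results allow, respectively, a constant fraction and an $\Omega(1/\log N)$ fraction of all assessments to remain wrong.

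## I. Introduction and Motivation

In average consensus, the nodes of a network use local exchanges to compute the mean of their initial values. Linear iterations solve this problem when all nodes cooperate [1], but a single malicious node can steer them to any value. One remedy is to give each node side information about which of its neighbors it should trust.

Hadjicostis and Domínguez-García [2, Theorem 2] showed that such information suffices for asymptotic convergence to the *trustworthy average*, i.e., the mean over the non-malicious nodes. They assume a fixed bidirectional broadcast topology in which the non-malicious nodes induce a connected graph. They also assume that, from some iteration on, every assessment made by a non-malicious node is correct. Their algorithm depends critically on this last assumption: one malicious link that stays trusted hands the outcome to the attacker (Example 1).

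This paper addresses the case in which the assessments never become correct. We replace eventual correctness by a bound on the *cut error* $\eta$ (Definition 1), so that the setting of [2] is the case $\eta=0$. We keep the assumption that the non-malicious nodes induce a (strongly) connected graph, and prove the following.

1. On any fixed digraph, if $\eta<1/2$ from iteration $k_0$ on, the trustworthy average is obtained exactly from iteration $k_0+4N$ on, using exponentially long messages (Theorem 1).
2. No algorithm succeeds on all instances with $\eta\le 1/2$ (Theorem 2).
3. On bidirectional, possibly time-varying, graphs, if $\eta\le 1/(100(1+\ln N))$ from iteration $k_0$ on, the trustworthy average is obtained exactly from iteration $k_0+O(N^7\log N)$ on. Each message holds $O(N\log N)$ bits and at most $N$ real values (Theorem 3).

The nodes need not know $k_0$, the topology, or the number of errors. Malicious nodes may send different messages to different neighbors, and the recovery times do not depend on the magnitude of the attack. In exchange, our messages are longer than the single number used in [2], and we take the unique identifiers assumed there to be $1,\dots,N$.

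Other work on exact trustworthy averaging also relies on eventually correct classification. The running-sum algorithms in [3], [4] handle digraphs once malicious in- and out-neighbors have been detected. The two-hop tests in [2], [4] provide such detection for nodes that deviate from the protocol, under restrictions on where the malicious nodes lie. In [5]–[7], stochastic trust observations are informative enough for every link to be classified correctly after an almost surely finite time. In particular, [6] obtains the exact average on digraphs at a geometric rate. In our terms, the classifications produced in these models eventually have $\eta=0$.

One could instead treat misjudged links as Byzantine links. However, reliable communication against $f$ arbitrary such links requires edge connectivity $2f+1$ [8], [9], which keeps the total number of errors below half the minimum degree. Our conditions allow every non-malicious node to be wrong about several neighbors at once (Example 2). Almost-everywhere agreement [10] tolerates many faults on known expanders, but gives up on some correct nodes. Sybil defenses [11] admit some false identities per trusted malicious link. Corruption detection [12], [13] identifies nodes from the reports of their neighbors, but the reports reach the decision maker unaltered. Here, reports are relayed through the network under attack and can be forged.

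Several ingredients of our proofs are borrowed. Algorithm 1 follows the idea, from reliable transmission [14], [15], of rejecting any explanation that is contradicted along a supposedly fault-free path. The coupling in Algorithm 2 is a vector form of total-variation consensus [16]. Its analysis uses the random partitions of [17], [18], much as they are used to bound transportation distances [19]. The principle that a logarithmic margin can make a convex relaxation exact appears in [20]. Our contributions are the cut-error condition, its sharp threshold, and an iteration that corrects the assessments while the attackers take part in it.

Section II fixes notation. Section III introduces the error model and establishes the threshold $1/2$. Section IV develops the polynomial-time protocol, Section V gives examples, and Section VI lists open problems.

## II. Mathematical Background and Notation

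### A. Graphs and Communication Model

At iteration $k=0,1,\dots$, the topology is a digraph $\mathcal G[k]$ without self-loops on $\mathcal V=\{v_1,\dots,v_N\}$, $N\ge2$. The in-neighbors of $v_j$, i.e., the nodes that can transmit to it, form the set $\mathcal N_j[k]$. The topology is *fixed* if it does not depend on $k$. It is *bidirectional* if $v_i\in\mathcal N_j[k]$ implies $v_j\in\mathcal N_i[k]$, in which case we regard the two opposite links as one edge.

We write $e_i$ for the $i$th unit vector and $\mathbf 1$ for the all-ones vector in $\mathbb R^N$. The $i$th entry of a vector $y$ is $y^i$. For real $s$, we let $s^+=\max(s,0)$. Throughout,
$$h=1+\ln N .$$

**Assumption 0.** Each node $v_j$ knows $N$, its index $j$, the iteration number $k$, and $\mathcal N_j[k]$. A broadcast by a non-malicious node reaches all of its out-neighbors within the same iteration. A receiver knows the index of the immediate sender of each message.

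An upper bound on the network size may serve as $N$, since unused indices can be viewed as isolated malicious nodes. No cryptography is used.

### B. Averaging over a Known Set of Nodes

Suppose each node $v_j$ holds a set $\mathcal S_j\subseteq\mathcal V$. A *flooding block* lasts $N$ iterations. Node $v_j$ starts with a list containing only $(j,x_j)$, where $x_j$ is its initial value. At each iteration it broadcasts its list. It then adds one entry for each new index found in the lists of those in-neighbors that belong to $\mathcal S_j$. At the end of the block, it sets its output to the mean of the listed values. We denote by $x_j[k]$ the latest output at iteration $k$, with $x_j[0]=x_j$.

**Lemma 1.** *Suppose that, throughout a block, all nodes of a set $\mathcal S$ follow this procedure with $\mathcal S_j=\mathcal S$, and $\mathcal S$ induces a strongly connected subgraph of each $\mathcal G[k]$. Then every node of $\mathcal S$ outputs the mean of the initial values in $\mathcal S$.*

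*Proof.* Only genuine entries of nodes in $\mathcal S$ enter these lists. By strong connectivity, each entry reaches at least one new node of $\mathcal S$ per iteration until all of them hold it. $\square$

## III. Trustworthy Averaging under Persistent Errors

### A. Problem Formulation

The node set is partitioned into a nonempty set $\mathcal V_T$ of trustworthy nodes and a set $\mathcal V_M$ of malicious nodes. Malicious nodes know the entire state of the system, may collude, and may send anything to each out-neighbor. The trustworthy nodes aim to compute
$$\overline X_T=\frac1{|\mathcal V_T|}\sum_{v_j\in\mathcal V_T}x_j .$$
As in [2, Theorem 2], the value of a malicious node must be excluded even if that node follows the protocol. Below, $k_0$ is a finite iteration that the nodes do not know.

**Assumption 1.** For every $k\ge k_0$, the subgraph $\mathcal G_T[k]$ induced by $\mathcal V_T$ is strongly connected.

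### B. Trust Assessment Model

At iteration $k$, each trustworthy node $v_j$ receives a bit $t_{ij}[k]$ for each $v_i\in\mathcal N_j[k]$. We call this bit an *assessment by $v_j$ about $v_i$*. It is *right* if it equals $1$ when $v_i\in\mathcal V_T$ and $0$ when $v_i\in\mathcal V_M$, and *wrong* otherwise. The adversary may choose the assessments, subject to the bounds stated below.

For sets $C\subseteq\mathcal V_T$ and $U\subseteq\mathcal V$, let $a(C,U)$ be the number of assessments by nodes of $C$ about nodes of $U$. Let $w(C,U)$ be the number of these that are wrong. Let $\partial(C)=a(C,\mathcal V_T\setminus C)$ be the number of links that enter $C$ in $\mathcal G_T[k]$. The dependence on $k$ is suppressed.

**Definition 1.** A *test pair* $(C,U)$ consists of a nonempty set $C\subseteq\mathcal V_T$ and a set $U$ with
$$\mathcal V_T\setminus C\subseteq U\subseteq\mathcal V\setminus C .$$
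The *cut error* $\eta[k]$ is the least $\eta\ge0$ such that $w(C,U)\le\eta\,a(C,U)$ for all test pairs at iteration $k$.

Thus, $U$ contains all trustworthy nodes outside $C$, together with any selection of malicious nodes. If all assessments are right, then $\eta[k]=0$.

The cut error can be bounded by local error rates. For a bidirectional graph with $|\mathcal V_T|\ge2$ and $\mathcal G_T[k]$ connected, let $\operatorname{vol}(C)=\sum_{v_j\in C}|\mathcal N_j[k]|$, with malicious neighbors counted. Define the conductance
$$\phi=\min_{\emptyset\ne C\subsetneq\mathcal V_T}\frac{\partial(C)}{\min\{\operatorname{vol}(C),\operatorname{vol}(\mathcal V_T\setminus C)\}} .$$

**Proposition 1.** *In this setting, suppose each trustworthy node is wrong about at most a fraction $\epsilon$ of its neighbors. Suppose also that each node is misjudged by at most a fraction $\epsilon$ of its trustworthy neighbors. Then $\eta[k]\le\epsilon(1+1/\phi)$.*

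*Proof.* Let $(C,U)$ be a test pair and $B=\mathcal V_T\setminus C$. Note that $\partial(C)\le a(C,U)$. If $\operatorname{vol}(C)<\operatorname{vol}(B)$, then
$$w(C,U)\le\epsilon\operatorname{vol}(C)\le\epsilon\,a(C,U)/\phi .$$
Otherwise $\operatorname{vol}(B)\le\partial(C)/\phi$, which also holds when $B=\emptyset$. Hence
$$w(C,U)\le\epsilon\,a(\mathcal V_T,U)\le\epsilon\big(a(C,U)+\operatorname{vol}(B)\big)\le\epsilon(1+1/\phi)\,a(C,U).\qquad\square$$

### C. Averaging by Elimination of Hypotheses

In the rest of this section the topology is fixed. The *record* of a node consists of its in-neighbor set and its assessments about those nodes. A *hypothesis* is a nonempty set $\mathcal S\subseteq\mathcal V$ together with a proposed record for each node of $\mathcal S$. It is *admissible* if

- the digraph that the proposed records define on $\mathcal S$ is strongly connected, and
- the cut error computed from these records, with $\mathcal S$ in place of $\mathcal V_T$, is below $1/2$.

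There are at most $2^N3^{N^2}$ hypotheses, and all nodes can list the admissible ones in a common order. The algorithm tests all of them in parallel.

> **Algorithm 1: Averaging by Elimination (node $v_j$)**
>
> Repeat in consecutive epochs of $2N$ iterations:
>
> 1. **Initialize:** Store the current record. Flag each admissible hypothesis whose set omits $v_j$ or which proposes a different record for $v_j$.
> 2. **Exchange ($N$ iterations):** Broadcast the flags. Flag a hypothesis with set $\mathcal S$ whenever an in-neighbor belonging to $\mathcal S$ reports it as flagged.
> 3. **Select:** Let $\mathcal S_j$ be the set of the first unflagged admissible hypothesis, or $\{v_j\}$ if there is none.
> 4. **Average ($N$ iterations):** Run a flooding block with $\mathcal S_j$, and then clear all flags.

### D. Proof of Correctness and Optimality of the Threshold

**Theorem 1.** *Consider a fixed digraph under Assumptions 0 and 1, and suppose that $\eta[k]<1/2$ for all $k\ge k_0$. If the trustworthy nodes execute Algorithm 1, then $x_j[k]=\overline X_T$ for all $v_j\in\mathcal V_T$ and all $k\ge k_0+4N$.*

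*Proof.* Consider an epoch that starts at or after $k_0$. The true hypothesis, formed by $\mathcal V_T$ and the stored records, is admissible. No trustworthy node flags it in Step 1. In Step 2, only reports from trustworthy nodes count against it, so no trustworthy node ever flags it.

Now suppose that an admissible hypothesis with set $\mathcal S$ is unflagged at $v_j\in\mathcal V_T$ after Step 2. Then $v_j\in\mathcal S$. Let $C$ be the set of nodes, including $v_j$, that have a directed path to $v_j$ lying within $\mathcal V_T\cap\mathcal S$. This set has two properties.

1. The proposed record of every node in $C$ is its true record. Otherwise, a flag would have reached $v_j$ within $N-1$ iterations.
2. No node of $C$ has an in-neighbor in $(\mathcal V_T\cap\mathcal S)\setminus C$, by the definition of $C$.

Let $U=(\mathcal V_T\cup\mathcal S)\setminus C$. Then $(C,U)$ is a test pair both for $\mathcal V_T$ and for $\mathcal S$. By the first property, it involves the same assessments in both cases. By the second, each of these assessments is about a node that belongs to exactly one of $\mathcal V_T$ and $\mathcal S$. Each is therefore wrong under exactly one of the two hypotheses.

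If $a(C,U)>0$, one of the two hypotheses has cut error at least $1/2$, which contradicts admissibility. Hence $a(C,U)=0$. Strong connectivity of the true hypothesis now gives $C=\mathcal V_T$, and strong connectivity of the other gives $C=\mathcal S$.

Thus every trustworthy node selects $\mathcal S_j=\mathcal V_T$ and, by Lemma 1, outputs $\overline X_T$. This holds in every epoch that starts at or after $k_0$, and the first such epoch ends by iteration $k_0+4N$. $\square$

The strict inequality in Theorem 1 cannot be relaxed.

**Theorem 2.** *Let $\mathcal H$ be any connected bidirectional graph with at least two nodes. There is a bidirectional graph, obtained by adding one node to $\mathcal H$, that carries two instances with the following properties. Both satisfy Assumptions 0 and 1 and have $\eta[k]\le1/2$ for all $k$. Every algorithm, even a randomized one that knows the topology, fails to converge to $\overline X_T$ with probability at least $1/2$ on one of them.*

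*Proof.* Join a new node $u$ to two distinct nodes $p,q$ of $\mathcal H$. At all iterations, $q$ distrusts $u$ and every other assessment equals $1$. The initial values are $0$ on $\mathcal H$ and $1$ at $u$.

In the first instance all nodes are trustworthy. The only wrong assessment is the one by $q$ about $u$. The edge $\{q,u\}$ lies on a cycle, so every test pair that involves this assessment has $a(C,U)\ge2$. Hence $\eta\le1/2$.

In the second instance $u$ is malicious, but behaves exactly as in the first. The only wrong assessment is the one by $p$ about $u$. Consider a test pair that involves it. If $C=\mathcal V_T$, the pair also involves the assessment by $q$ about $u$. If $C\ne\mathcal V_T$, it also involves an assessment along an edge of $\mathcal H$. Again $\eta\le1/2$.

The two executions have the same distribution, whereas the trustworthy averages are $1/N$ and $0$. The events that the output of $p$ converges to these two values are disjoint, so one of them has probability at most $1/2$. $\square$

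**Remark 1.** Theorem 2 shows that the constant $1/2$ is optimal as a uniform guarantee. It does not say that each individual instance with $\eta\ge1/2$ is unsolvable.

## IV. Polynomial-Time Trust Correction Protocol

In this section, each $\mathcal G[k]$ is bidirectional, and the topology may vary with $k$.

### A. The Iteration

Node $v_j$ maintains a vector of opinions about all nodes,
$$y_j\in\mathcal Y_j=\{y\in[0,1]^N:\ y^j=1\}.$$
It moves this vector toward its own assessments and toward the vectors of its neighbors. Two rules limit the influence of an attacker. First, each link can move only one coordinate per iteration. Second, a link is used only while each endpoint holds an opinion of at least $1/2$ about the other.

For $\xi\in\mathbb R^N$, let $\ell$ be the smallest index with $|\xi^\ell|=\|\xi\|_\infty$, and set $\psi(\xi)=\operatorname{sgn}(\xi^\ell)\,e_\ell$, where $\operatorname{sgn}(0)=0$. Then
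$$\psi(-\xi)=-\psi(\xi),\qquad\|\psi(\xi)\|_1\le1,\qquad\langle\psi(\xi),\xi\rangle=\|\xi\|_\infty. \tag{1}$$
Let $\Pi_j$ be the Euclidean projection onto $\mathcal Y_j$. It clips each entry to $[0,1]$ and sets entry $j$ to $1$. Let
$$\delta=\frac1{12N^2},\qquad\alpha=\frac{\delta}{36N^3}.$$

> **Algorithm 2: Averaging with Trust Correction (node $v_j$)**
>
> **Initialize:** $y_j[0]=\mathbf 1$. For $k\ge0$:
>
> 1. **Broadcast** $y_j[k]$.
> 2. **Receive** a vector $\hat y_{ji}$ from each $v_i\in\mathcal N_j[k]$. Replace a missing or malformed vector by $0$.
> 3. **Update sets:**
> $$\mathcal S_j[k]=\{v_i:\ y_j^i[k]\ge\tfrac12\},\qquad\mathcal A_j[k]=\{v_i\in\mathcal N_j[k]\cap\mathcal S_j[k]:\ \hat y_{ji}^{\,j}\ge\tfrac12\}.$$
> 4. **Compute:**
> $$g_j[k]=\sum_{v_i\in\mathcal A_j[k]}\psi(\hat y_{ji}-y_j[k])+3\sum_{v_i\in\mathcal N_j[k]}(2t_{ij}[k]-1)\,e_i-\delta\mathbf 1, \tag{2}$$
> $$y_j[k+1]=\Pi_j\big(y_j[k]+\alpha g_j[k]\big).$$
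> 5. **Average:** In parallel, run consecutive flooding blocks using the current set $\mathcal S_j[k]$.

Whatever the malicious nodes send, the entries of $y_j[k]$ are integer multiples of $\alpha\delta=1/(5184N^7)$. Hence $y_j[k]$ occupies $O(N\log N)$ bits. Each iteration requires $O(N^2)$ elementary operations per node.

Let $y_*$ be the indicator vector of $\mathcal V_T$. At a given iteration, for trustworthy $v_j,v_{j'}$ and any $v_i$, define
$$z_j^i=|y_j^i-y_*^i|,\qquad d(v_j,v_{j'})=\|y_j-y_{j'}\|_\infty,\qquad D=\sum_{\{v,v'\}\text{ edge of }\mathcal G_T[k]}d(v,v').$$
The function $d$ is a pseudometric bounded by $1$, and
$$0\le z_j^i\le1,\qquad z_j^j=0,\qquad|z_j^i-z_{j'}^i|\le d(v_j,v_{j'}). \tag{3}$$

### B. From Cuts to Distances

The cut error is a statement about sets of nodes, whereas the iteration involves real vectors. The following lemma passes from one to the other. It is the only source of the logarithmic loss.

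**Lemma 2.** *Let $s_{ji}$, for $v_j\in\mathcal V_T$ and $v_i\in\mathcal V$, be real numbers, and write $s(C,i)=\sum_{v_j\in C}s_{ji}$. Suppose that, for some $\gamma\ge0$,*
$$\sum_{v_i\in\mathcal V\setminus C}s(C,i)^+\le\gamma\,\partial(C)\quad\text{for all nonempty }C\subseteq\mathcal V_T. \tag{4}$$
*Then $\sum_{j,i}s_{ji}z_j^i\le16\gamma hD$.*

*Proof.* We use the random partitions of [17], [18]. Order $\mathcal V_T$ uniformly at random. Independently, draw $\theta$ uniformly from $[0,1]$, and set $r_l=4^{\theta-l}$ for $l\ge0$. For $l\ge1$, let $c_l(v)$ be the first node in the order that lies within distance $r_l$ of $v$.

Let $\mathcal P_0=\{\mathcal V_T\}$. For $l\ge1$, let $\mathcal P_l$ partition $\mathcal V_T$ according to the value of $(c_1,\dots,c_l)$. These partitions are nested, and every part of $\mathcal P_l$ has diameter at most $2r_l$. In particular, all parts have diameter zero for large $l$.

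For a part $C$, put $m_C^i=\min_{v_j\in C}z_j^i$. If $C\in\mathcal P_l$ has parent $C'\in\mathcal P_{l-1}$, then (3) gives
$$0\le m_C^i-m_{C'}^i\le2r_{l-1}.$$
This difference vanishes when $v_i\in C$, because $z_i^i=0$. Telescoping along the parts that contain each $v_j$, we obtain
$$\sum_{j,i}s_{ji}z_j^i=\sum_is(\mathcal V_T,i)\,m_{\mathcal V_T}^i+\sum_{l\ge1}\sum_{C\in\mathcal P_l}\sum_{v_i\notin C}s(C,i)\,(m_C^i-m_{C'}^i).$$

The first sum on the right is nonpositive. Indeed, $m^i_{\mathcal V_T}=0$ for trustworthy $v_i$, while (4) with $C=\mathcal V_T$ gives $s(\mathcal V_T,i)\le0$ for malicious $v_i$. By (4), the second sum is at most
$$\sum_{l\ge1}2r_{l-1}\,\gamma\sum_{C\in\mathcal P_l}\partial(C).$$
Here $\sum_{C\in\mathcal P_l}\partial(C)$ is twice the number of edges of $\mathcal G_T[k]$ whose endpoints $\mathcal P_l$ separates.

For an edge $\{v,v'\}$, let $\rho(v,v')=r_l$ if its endpoints are first separated at level $l$, and let $\rho(v,v')=0$ if they are never separated. Since $\sum_{l'\ge l}r_{l'-1}=16r_l/3$, we get
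$$\sum_{j,i}s_{ji}z_j^i\le\frac{64\gamma}{3}\sum_{\{v,v'\}\text{ edge of }\mathcal G_T[k]}\rho(v,v'). \tag{5}$$

It remains to bound the expectation of $\rho(v,v')$. List the trustworthy nodes as $u_1,u_2,\dots$ so that $b_p=\min\{d(u_p,v),d(u_p,v')\}$ is nondecreasing in $p$. Let $b'_p$ be the corresponding maximum, so that $b'_p-b_p\le d(v,v')$.

Suppose $c_l(v)\ne c_l(v')$. Let $u_p$ be the first node in the random order that lies within distance $r_l$ of at least one of $v,v'$. It cannot lie within $r_l$ of both, so $b_p\le r_l<b'_p$. Moreover, $u_p$ comes first among $u_1,\dots,u_p$ in the random order. This last event has probability $1/p$ and is independent of $\theta$.

The radius $r_l$ has density $1/(r\ln4)$ on $[4^{-l},4^{1-l}]$, and these intervals have disjoint interiors. Therefore
$$\mathbb E\,\rho(v,v')\le\sum_p\frac1p\int_{b_p}^{b'_p}\frac{r\,dr}{r\ln4}\le\frac{h\,d(v,v')}{\ln4}.$$
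Taking expectations in (5) and using $64/(3\ln4)<16$ completes the proof. $\square$

### C. Proof of Correctness

We first show that, taken together, the updates of the trustworthy nodes point toward $y_*$ under any attack. Let
$$\Phi[k]=\sum_{v_j\in\mathcal V_T}\|y_j[k]-y_*\|_2^2 .$$

**Lemma 3.** *Suppose that $\mathcal G[k]$ is bidirectional, $\mathcal G_T[k]$ is connected, and $\eta[k]\le1/(100h)$. Then, for all states $y_j[k]\in\mathcal Y_j$ and all messages of the malicious nodes,*
$$\sum_{v_j\in\mathcal V_T}\langle g_j[k],\,y_*-y_j[k]\rangle\ge\delta\,\Phi[k]. \tag{6}$$

*Proof.* We omit the index $k$. Let $R$ and $W$ be the sums of $z_j^i$ over the right and the wrong assessments (by $v_j$ about $v_i$), respectively. Let $Z_T$ and $Z_M$ be the sums of $z_j^i$ over all $v_j\in\mathcal V_T$, with $v_i$ ranging over $\mathcal V_T$ and $\mathcal V_M$, respectively. We bound the contribution of each term of (2) to the left side of (6).

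*Coupling between trustworthy nodes.* An edge $\{v_j,v_i\}$ of $\mathcal G_T$ is used by both of its endpoints or by neither. If it is used, then by (1) its two contributions add up to
$$\langle\psi(y_i-y_j),\,y_i-y_j\rangle=d(v_j,v_i).$$
If it is not used, it contributes $0$, and one of $z_j^i,z_i^j$ exceeds $1/2$. In both cases it contributes at least $d(v_j,v_i)-2z_j^i-2z_i^j$.

*Coupling with malicious nodes.* If a malicious neighbor $v_i$ belongs to $\mathcal A_j$, then $z_j^i\ge1/2$. By (1), its contribution is at least $-\|y_*-y_j\|_\infty\ge-1\ge-2z_j^i$. If $v_i\notin\mathcal A_j$, it contributes $0$. All coupling terms together thus contribute at least $D-2R-2W$.

*Remaining terms.* An assessment contributes $3z_j^i$ if it is right and $-3z_j^i$ if it is wrong. The terms $-\delta\mathbf 1$ contribute $\delta Z_M-\delta Z_T$. Hence
$$\sum_{v_j\in\mathcal V_T}\langle g_j,y_*-y_j\rangle\ge D+R-5W+\delta Z_M-\delta Z_T. \tag{7}$$

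We now bound $5W-R$. Fix a nonempty $C\subseteq\mathcal V_T$, and put $\sigma_i=w(C,\{v_i\})-\eta\,a(C,\{v_i\})$. Apply Definition 1 with
$$U=(\mathcal V_T\setminus C)\cup\{v_i\in\mathcal V_M:\sigma_i>0\}.$$
This gives $\sum_{v_i\in U}\sigma_i\le0$, and therefore
$$\sum_{v_i\notin C}\sigma_i^+\le\sum_{v_i\in\mathcal V_T\setminus C}(-\sigma_i)^+\le\eta\,\partial(C).$$

Set $s_{ji}=5$ if the assessment by $v_j$ about $v_i$ is wrong, $s_{ji}=-1$ if it is right, and $s_{ji}=0$ if $v_i\notin\mathcal N_j$. Since $5\eta/(1-\eta)\le1$, we have $s(C,i)\le5\sigma_i/(1-\eta)$. Consequently,
$$\sum_{v_i\notin C}s(C,i)^+\le\frac{5}{96h}\,\partial(C)\quad\text{for all nonempty }C\subseteq\mathcal V_T, \tag{8}$$
where we used $\eta/(1-\eta)\le1/(99h)$. Lemma 2 now gives $5W-R\le5D/6$. The right side of (7) is thus at least $D/6+\delta Z_M-\delta Z_T$.

For trustworthy $v_j$ and $v_i$, (3) and the connectivity of $\mathcal G_T$ give $z_j^i\le d(v_j,v_i)\le D$. Hence $Z_T\le N^2D$, that is, $D/6\ge2\delta Z_T$. The right side of (7) is therefore at least $\delta(Z_T+Z_M)$. This is at least $\delta\Phi$, because every $z_j^i$ lies in $[0,1]$. $\square$

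Convergence follows by using $\Phi$ as a Lyapunov function.

**Theorem 3.** *Consider a sequence of bidirectional graphs under Assumptions 0 and 1, and suppose that*
$$\eta[k]\le\frac1{100(1+\ln N)}\quad\text{for all }k\ge k_0 .$$
*Let $K=\lceil2592N^7\ln(9N^2)\rceil$. If the trustworthy nodes execute Algorithm 2, then every $v_j\in\mathcal V_T$ satisfies*
$$\mathcal S_j[k]=\mathcal V_T\quad\text{for }k\ge k_0+K,\qquad x_j[k]=\overline X_T\quad\text{for }k\ge k_0+K+2N .$$

*Proof.* From (1) and (2),
$$\|g_j[k]\|_2\le(N-1)+3\sqrt{N-1}+\delta\sqrt N\le3N .$$
For trustworthy $v_j$ we have $y_*\in\mathcal Y_j$, so $\Pi_j$ does not increase the distance to $y_*$. Expanding the square and applying Lemma 3, we obtain, for $k\ge k_0$,
$$\Phi[k+1]\le(1-2\alpha\delta)\Phi[k]+9\alpha^2N^3=(1-2\alpha\delta)\Phi[k]+\frac{2\alpha\delta}{8}.$$
Since $\Phi[k_0]\le N^2$ and $2\alpha\delta=1/(2592N^7)$, it follows that, for $k\ge k_0+K$,
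$$\Phi[k]\le\frac18+N^2e^{-2\alpha\delta(k-k_0)}\le\frac18+\frac19<\frac14 .$$
Every $z_j^i$ is then below $1/2$, so $\mathcal S_j[k]=\mathcal V_T$. Lemma 1 applies to each flooding block that starts at or after $k_0+K$. The first such block ends by iteration $k_0+K+2N$. $\square$

**Remark 2.** The cut error enters the proof only through (8), so Theorem 3 holds with (8) in its place. For $C=\mathcal V_T$, condition (8) asks only that each malicious node be distrusted by at least five sixths of its trustworthy neighbors.

**Remark 3.** The sets $\mathcal S_j[k]$ satisfy the eventual-correctness assumption of [2]. In the fixed broadcast setting of that paper, they can be fed to its running-sum algorithm in place of Step 5. Convergence is then asymptotic, and each message holds one real number and $O(N\log N)$ bits.

## V. Examples

**Example 1 (one persistent error).** Consider the algorithm of [2] on a fixed bidirectional graph with $\mathcal G_T$ connected. Suppose that the only wrong assessment is that $v_j$ always trusts one malicious neighbor. Let this neighbor transmit the running sums of a constant $c$. With $L$ the Laplacian of $\mathcal G_T$, and all vectors restricted to $\mathcal V_T$, the states of that algorithm obey
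$$x[k+1]-c\mathbf 1=\Big(I-\tfrac1N\big(L+e_je_j^{\mathsf T}\big)\Big)\big(x[k]-c\mathbf 1\big).$$
The eigenvalues of $L+e_je_j^{\mathsf T}$ lie in $(0,N]$, so every trustworthy state converges to $c$.

Now suppose that $\mathcal G_T$ is $2$-edge-connected and that the malicious node has at least three trustworthy neighbors. Every test pair that involves the wrong assessment then has $a(C,U)\ge3$. Hence $\eta\le1/3$, and Algorithm 1 returns $\overline X_T$.

**Example 2 (errors at every node).** Let $\mathcal G_T$ be a $\Delta$-regular expander on $n$ nodes, with $\partial(C)\ge\Delta|C|/4$ whenever $|C|\le n/2$. Attach $n$ malicious nodes by a $\Delta$-regular bipartite graph, and connect them among themselves arbitrarily. Then $N=2n$ and $\phi\ge1/8$.

Allow each trustworthy node to make $r$ wrong assessments, and each node to be the subject of $r$ wrong assessments. These may be placed adversarially and changed at each iteration. Proposition 1 gives $\eta\le9r/\Delta$. Theorem 1 therefore applies when $r<\Delta/18$, and Theorem 3 applies when $r\le\Delta/(900h)$.

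For $\Delta\ge900h$, this permits $\Omega(n\Delta)$ and $\Omega(n\Delta/\log N)$ permanently trusted malicious links, respectively, out of $2n\Delta$ assessments. By comparison, the edge connectivity of $\mathcal G_T$ is at most $\Delta$.

**Example 3 (small local error rates do not suffice).** Join two cliques of size $m\ge2$ by a perfect matching. Let the assessments be $1$ inside the cliques and $0$ across the matching. If all nodes are trustworthy, the hypotheses of Proposition 1 hold with $\epsilon=1/m$, which can be arbitrarily small. If one clique is malicious but follows the protocol, all assessments are right. The other clique cannot distinguish the two cases, and their trustworthy averages differ in general. Some condition on cuts is therefore unavoidable.

## VI. Conclusions and Future Work

We have shown that exact trustworthy averaging does not require the trust assessments to become correct. On fixed digraphs whose trustworthy nodes are strongly connected, it suffices that a strict majority of the assessments in every test pair be eventually right, and this threshold is optimal. On bidirectional graphs whose trustworthy nodes stay connected, a deterministic iteration succeeds in polynomial time when the cut error is eventually at most $1/(100(1+\ln N))$.

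Three questions remain open. The first is whether the threshold $1/2$, or any positive constant, can be reached with polynomial resources. The second is whether Algorithm 2 has a counterpart for digraphs, since its analysis relies on the symmetry of each edge. The third concerns efficiency. The constant $100$ and the bound $O(N^7\log N)$ have not been optimized, and the stated condition in Theorem 3 permits errors only at nodes of degree at least $100(1+\ln N)$.

## References

[1] L. Xiao and S. Boyd, "Fast linear iterations for distributed averaging," *Systems & Control Letters*, 2004.

[2] C. N. Hadjicostis and A. D. Domínguez-García, "Trustworthy distributed average consensus based on locally assessed trust evaluations," arXiv:2309.00920, 2023.

[3] C. N. Hadjicostis and A. D. Domínguez-García, "Trustworthy distributed average consensus," in *Proc. IEEE CDC*, 2022.

[4] L. Yuan and H. Ishii, "Resilient average consensus with adversaries via distributed detection and recovery," arXiv:2405.18752, 2024.

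[5] M. Yemini, A. Nedić, A. Goldsmith, and S. Gil, "Characterizing trust and resilience in distributed consensus for cyberphysical systems," arXiv:2103.05464, 2021.

[6] A. K. Dayı, O. E. Akgün, S. Gil, M. Yemini, and A. Nedić, "Fast distributed optimization over directed graphs under malicious attacks using trust," arXiv:2407.06541, 2024.

[7] O. E. Akgün, S. Aydın, S. Gil, and A. Nedić, "Multi-agent trustworthy consensus under random dynamic attacks," arXiv:2504.07189, 2025.

[8] A. Pelc, "Reliable communication in networks with Byzantine link failures," *Networks*, 1992.

[9] Y. Hitron and M. Parter, "Broadcast CONGEST algorithms against adversarial edges," arXiv:2004.06436, 2020.

[10] E. Upfal, "Tolerating a linear number of faults in networks of bounded degree," *Information and Computation*, 1994.

[11] H. Yu, P. B. Gibbons, M. Kaminsky, and F. Xiao, "SybilLimit: A near-optimal social network defense against Sybil attacks," in *Proc. IEEE Symposium on Security and Privacy*, 2008.

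[12] N. Alon, E. Mossel, and R. Pemantle, "Distributed corruption detection in networks," *Theory of Computing*, 2020.

[13] R. Alweiss, "Noisy corruption detection," *Information Processing Letters*, 2020.

[14] D. Dolev, "The Byzantine generals strike again," *Journal of Algorithms*, 1982.

[15] M. V. N. A. Kumar, P. R. Goundan, K. Srinathan, and C. Pandu Rangan, "On perfectly secure communication over arbitrary networks," in *Proc. ACM PODC*, 2002.

[16] W. Ben-Ameur, P. Bianchi, and J. Jakubowicz, "Robust consensus in distributed networks using total variation," arXiv:1309.7264, 2013.

[17] G. Calinescu, H. Karloff, and Y. Rabani, "Approximation algorithms for the 0-extension problem," in *Proc. ACM-SIAM SODA*, 2001.

[18] J. Fakcharoenphol, S. Rao, and K. Talwar, "A tight bound on approximating arbitrary metrics by tree metrics," *Journal of Computer and System Sciences*, 2004.

[19] M. Charikar, "Similarity estimation techniques from rounding algorithms," in *Proc. ACM STOC*, 2002.

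[20] K. Makarychev, Y. Makarychev, and A. Vijayaraghavan, "Bilu–Linial stable instances of max cut and minimum multiway cut," in *Proc. ACM-SIAM SODA*, 2014.
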